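\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\yr}{y_{\mathrm{ref}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\rk}{rk}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\title{Funnel MPC for port-Hamiltonian systems of relative degree one\\ beyond integrable funnels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Funnel MPC for linear port-Hamiltonian systems of relative degree one is known to be recursively feasible if the funnel radius is integrable and the reference does not resonate with the undamped internal dynamics. We relax both assumptions without changing the algorithm, for every prediction horizon and every positive weight on the supplied energy. We treat a class of regular funnels that contains all bounded Lipschitz radii which are integrable, monotone, or bounded away from zero. For such funnels and an activation threshold close enough to one, the algorithm is feasible for all large input bounds, with a stored energy bounded independently of them, if and only if some bounded input keeps the error within a fixed proper fraction of the funnel. The threshold is arbitrary if the radius is bounded away from zero or the reference is non-resonant. Nonlinear loads with bounded-input bounded-state dynamics are allowed. Without the energy term, the algorithm can become infeasible for every input bound.
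\end{abstract}

\section{Introduction}

Port-Hamiltonian systems describe physical processes through the storage, exchange and dissipation of energy~\cite{SJ}. The product of input and output is the power delivered to the system, and its integral was proposed as a cost functional in~\cite{SPFWM}.

Funnel MPC is a model predictive control scheme that keeps the tracking error in a ball of prescribed radius $\psi(t)$. MPC without terminal conditions usually needs a long horizon to be recursively feasible~\cite{BGW}. Funnel MPC works for every horizon, provided that the internal dynamics are bounded-input bounded-state (BIBS) stable~\cite{BDIW,BD}. This assumption already fails for a mass on a spring with velocity output. Funnel feedback for passive systems is studied in~\cite{GHPR,HR}, where global input bounds are obtained under additional strict dissipativity assumptions.

The closest earlier work is due to K\"onitzer, Kirchhoff and Berger~\cite{KKB}. Their stage cost is the sum of the supplied power, with a weight $\lambda$, and a barrier that is active when the error exceeds $a\psi$, for a threshold $a\in[0,1)$. For linear port-Hamiltonian systems of relative degree one they prove initial and recursive feasibility under two assumptions~\cite[Thm.~5.4]{KKB}: $\psi\in L^1$, and the reference produces a bounded internal state. Under these assumptions \emph{every} output in the funnel produces a bounded internal state, so optimality is not needed to bound it. Constant radii are excluded, and so is $\psi(t)=1/(1+t)$.

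In this note we show that minimising the supplied energy keeps the internal state bounded. We consider the algorithm of~\cite{KKB} with any $\lambda>0$ and any horizon, however short, and we allow a nonlinear BIBS load at the port. We say that the algorithm \emph{succeeds} if it is feasible for all large input bounds and the stored energy is bounded independently of the input bound. Theorem~\ref{thm:main} and Corollary~\ref{cor:iff} give the following for \emph{regular} funnels. These include all bounded Lipschitz radii that are integrable, monotone, or bounded away from zero.
\begin{itemize}
\item The algorithm succeeds for every reference admitted in~\cite{KKB}.
\item If $\inf\psi>0$, it succeeds if and only if some bounded input keeps the error below $\rho\psi$ for some $\rho<1$. For other regular funnels the same holds when $a$ is close enough to one.
\item If $\psi\to0$, the critical value of $\rho$ is the threshold $a$, up to an error term of order $\psi^2$.
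\end{itemize}
Proposition~\ref{prop:zero} shows that $\lambda>0$ cannot be dropped.

The proof treats the error as a bounded control for the undamped internal dynamics. That saturated damping feedback keeps a neutrally stable system bounded is a known principle; see~\cite{LCS}, and~\cite{WSGS} for non-resonant disturbances. Our task is to show that the minimisers provide this damping on the part of the horizon that is actually applied. The obstacles are the input constraint, the discontinuous barrier, and the fact that the energy term becomes small relative to the barrier as $\psi\to0$.

\section{Reminder on port-Hamiltonian systems}

We study
\begin{equation}\label{eq:sys}
\dot x=(J-R)Qx+B\bigl(u-f(y,\zeta)\bigr),\qquad \dot\zeta=g(y,\zeta),\qquad y=B^\top Qx,
\end{equation}
with $n\times n$ matrices $J=-J^\top$, $R=R^\top\ge0$, $Q=Q^\top\ge0$, with $B\in\R^{n\times m}$, and with stored energy $H(x)=\frac12x^\top Qx$. Throughout, the relative degree is one, that is, $\Gamma:=B^\top QB$ is invertible. Vector norms are Euclidean.

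The locally Lipschitz maps $f,g$ describe a load. We assume that the equation for $\zeta$ is BIBS: for every $c_0$ there is $c_1$ such that, whenever $\norm{\zeta(0)}\le c_0$ and $y$ is continuous and bounded by $c_0$ on an interval $[0,t]$, the solution $\zeta$ exists and is bounded by $c_1$ on that interval. The systems of~\cite{KKB} are those with $f=0$ and no $\zeta$.

\begin{example}
A unit mass on a unit spring, with force input and velocity output, obeys
\begin{equation}\label{eq:spring}
\dot q=y,\qquad \dot y=u-q.
\end{equation}
The internal dynamics $\dot q=y$ are not BIBS. Admissible loads include locally Lipschitz friction laws $f(y)$, and the gravity torque $f=\zeta_2$ of a pendulum, where $\dot\zeta=y\,(-\zeta_2,\zeta_1)$.
\end{example}

We refine the Byrnes--Isidori form of~\cite[Lem.~2.5]{KKB} by splitting off the lossless part of the internal dynamics. This is the state-space version of Foster's classical extraction of imaginary-axis poles in network synthesis.

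\begin{lemma}\label{lem:form}
There is an invertible linear change of variables $(Q^{1/2}x,\zeta)\mapsto(y,\eta,z)$ that turns~\eqref{eq:sys} into
\begin{equation}\label{eq:form}
u=\Gamma^{-1}\dot y+K^\top\eta+F(y,z),\qquad \dot\eta=L\eta+Ky,\qquad \dot z=G(y,z).
\end{equation}
Here $\eta\in\R^d$ with $d\ge0$, $L=-L^\top$, the pair $(L,K)$ is controllable, $F$ and $G$ are locally Lipschitz, and the equation for $z$ is BIBS. Moreover, $\norm\eta^2\le2H(x)$.
\end{lemma}

\begin{proof}
Put $\chi=Q^{1/2}x$, $\hat B=Q^{1/2}B$, $\hat R=Q^{1/2}RQ^{1/2}$ and $A=Q^{1/2}(J-R)Q^{1/2}$. Then $\dot\chi=A\chi+\hat B(u-f)$, $y=\hat B^\top\chi$ and $A+A^\top=-2\hat R$. Conversely, $x$ is recovered from $(\chi,\zeta,u)$ by integration. Let $V=\hat B\Gamma^{-1}$, and let the columns of $W$ be an orthonormal basis of $\ker\hat B^\top$. With $\omega=W^\top\chi$, $L_0=W^\top AW$ and $K_0=W^\top AV$ we have $\chi=Vy+W\omega$ and
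\[
\Gamma^{-1}\dot y=V^\top AVy+V^\top AW\omega+u-f,\qquad \dot\omega=L_0\omega+K_0y.
\]
If $p$ is an eigenvector of $L_0$ with eigenvalue in $\mathrm i\R$, then $0=\operatorname{Re}p^*L_0p=-(Wp)^*\hat RWp$, so $A^\top Wp=-AWp$. On the span $\mathcal U$ of the real and imaginary parts of all such $p$ we therefore have
\[
L_0^\top=-L_0,\qquad V^\top AW=-K_0^\top.
\]
Hence $\mathcal U$ and $\mathcal U^\perp$ are $L_0$-invariant, and $L_0$ is skew-symmetric on $\mathcal U$. It is Hurwitz on $\mathcal U^\perp$, because $L_0+L_0^\top\le0$ and no imaginary eigenvalue remains.

Let $\mathcal U_1$ be the reachable subspace of the subsystem on $\mathcal U$ with input $y$. Its orthogonal complement $\mathcal U_2$ in $\mathcal U$ is invariant by skew-symmetry. The $\mathcal U_2$-component of $\omega$ is not driven by $y$ and has constant norm. Let $\eta$ be the $\mathcal U_1$-component in an orthonormal basis, and let $z$ consist of $\zeta$ and the components in $\mathcal U_2$ and $\mathcal U^\perp$.
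\end{proof}

Since $L$ is skew-symmetric, $\ex^{Lt}$ is orthogonal and $(K^\top,L)$ is observable.

\section{Problem formulation}

Fix a reference $\yr\in W^{1,\infty}([0,\infty),\R^m)$ and a radius $\psi\in W^{1,\infty}([0,\infty),\R)$ with $\psi>0$. The aim is to achieve, with a bounded input,
\[
\norm{e(t)}<\psi(t)\quad\text{for all }t\ge0,\qquad e:=y-\yr.
\]
Fix also a time shift $\delta>0$, and put $t_k=k\delta$, $I_k=[t_k,t_{k+1}]$ and $h_k=\max_{I_k}\psi$. We ask for integrability of $\psi$ only over the steps on which it changes by a large factor.

\begin{definition}\label{def:regular}
The funnel is \emph{regular} if there is $\kappa\ge1$ such that
\[
\sum_{k\in\mathcal B}\int_{I_k}\psi\dd t<\infty,\qquad\text{where }\ \mathcal B:=\{k: h_k>\kappa\min\nolimits_{I_k}\psi\}.
\]
\end{definition}

\begin{remark}
Every $\psi\in L^1$ is regular. If $\inf\psi>0$, or if $\dot\psi/\psi$ is bounded, then $\mathcal B$ is empty for large $\kappa$. Every $\psi$ of bounded variation, and so every monotone $\psi$, is regular too: for $\kappa=2$ and $k\in\mathcal B$ we have $h_k\le2\int_{I_k}|\dot\psi|\dd t$. These statements hold for every $\delta$.
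\end{remark}

Call $w\in L^\infty([0,\infty),\R^m)$ \emph{non-resonant} if $\int_0^t\ex^{-Ls}Kw(s)\dd s$ is bounded in $t$. Equivalently, the solutions of $\dot\eta=L\eta+Kw$ are bounded. By the proof of Lemma~\ref{lem:form}, the assumption~\cite[(9)]{KKB} on the reference says exactly that $\yr$ is non-resonant. We only ask for a non-resonant signal near $\yr$.

\begin{definition}\label{def:track}
Let $b\in[0,1]$. The reference is \emph{$b$-trackable} if there are $\rho\in(0,1)$, $c>0$ and a measurable function $\bar e$ such that $\yr+\bar e$ is non-resonant and
\begin{equation}\label{eq:track}
\norm{\bar e}\le\min\{\rho\psi,\ b\psi+c\psi^2\}\quad\text{almost everywhere.}
\end{equation}
\end{definition}

A non-resonant reference is $0$-trackable. For $b=1$, condition~\eqref{eq:track} reads $\norm{\bar e}\le\rho\psi$. If $\inf\psi>0$, then $b$-trackability does not depend on $b$, since $c$ may be taken large.

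\section{Funnel MPC with energy supply stage cost}

We recall the scheme of~\cite[Sec.~IV]{KKB}. For $a\in[0,1)$ and $\lambda\ge0$, the stage cost is
\[
l_\psi(t,y,u)=\gamma\bigl(t,y-\yr(t)\bigr)+\lambda u^\top y,\qquad
\gamma(t,e)=\beta\Bigl(\frac{\norm e}{\psi(t)}\Bigr),\qquad
\beta(s)=\begin{cases}0,&s\le a,\\ \frac{s^2}{1-s^2},&a<s<1,\\ \infty,&s\ge1.\end{cases}
\]
The function $\beta$ is non-decreasing and lower semicontinuous.

\begin{algorithm}[{\cite[Alg.~4.2]{KKB}}]\label{alg}
Choose a horizon $T\ge\delta$ and an input bound $\Theta>0$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Measure the state at time $t_k$.
\item Among the solutions of~\eqref{eq:sys} on $[t_k,t_k+T]$ that start from this state, find a minimiser, with finite cost, of
\begin{equation}\label{eq:ocp}
\int_{t_k}^{t_k+T}l_\psi(t,y(t),u(t))\dd t\quad\text{subject to}\quad\norm u_\infty\le\Theta.
\end{equation}
\item Apply its input on $[t_k,t_{k+1})$.
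\end{enumerate}
\end{algorithm}

\begin{definition}\label{def:success}
For given $a,\lambda,\delta,T$ and a given initial state, Algorithm~\ref{alg} \emph{succeeds} if there are $\theta,\Theta_0>0$ with the following property. For every $\Theta\ge\Theta_0$ and every choice of minimisers, problem~\eqref{eq:ocp} has a solution at every step, and the closed loop satisfies
\[
\norm u_\infty\le\Theta,\qquad \norm{e(t)}<\psi(t),\qquad H(x(t))+\norm{\zeta(t)}\le\theta\qquad(t\ge0).
\]
\end{definition}

Success thus means initial and recursive feasibility, together with an energy bound that is independent of $\Theta$. If $Q>0$, this bounds the whole state.

\section{Initial and recursive feasibility}

Let $\lambda>0$, and fix an initial state with $\norm{e(0)}<\psi(0)$. Constants $C,C',C_0,C_1,\dots$ may depend on the system, the initial state, $\yr$, $\psi$, $a$, $\lambda$, $\delta$, $T$, and the data in Definitions~\ref{def:regular} and~\ref{def:track}. They never depend on $k$, on $\Theta$, on the inputs applied so far, or on the parameters $S$ and $\varepsilon$ introduced below. The value of $C$ may change from line to line.

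In Lemmas~\ref{lem:est}--\ref{lem:drift} we assume that the algorithm has reached time $t_k$, with $\norm e<\psi$ on $[0,t_k]$. Put
\[
N=1+\norm{\eta(t_k)},\qquad v(t)=K^\top\ex^{L(t-t_k)}\eta(t_k).
\]
Let $\mathcal E$ be the set of Lipschitz functions $e:[t_k,t_k+T]\to\R^m$ that start at the current error and satisfy $\norm e\le\psi$. By~\eqref{eq:form}, each $e\in\mathcal E$ causally determines a solution with output $y=\yr+e$. Its input and its supplied energy are
\[
u[e]=\Gamma^{-1}\dot e+D[e],\qquad E[e]=\int_{t_k}^{t_k+T}u[e]^\top y\dd t,
\]
where $D[e]=\Gamma^{-1}\dot y_{\mathrm{ref}}+K^\top\eta+F(y,z)$. Every admissible solution with finite cost arises in this way. We write $\norm\cdot_1$ for the $L^1$-norm on the horizon.

The first lemma isolates the part of the supplied energy that grows with $\eta(t_k)$.

\begin{lemma}\label{lem:est}
For all $e,e'\in\mathcal E$ and almost all $t$ in the horizon,
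\begin{gather}
\norm{D[e](t)}\le CN,\qquad \norm{D[e](t)-D[e'](t)}\le C\bigl(\norm{e(t)-e'(t)}+\norm{e-e'}_1\bigr),\label{eq:D}\\
\Bigl|E[e]-E[e']-\int_{t_k}^{t_k+T}v^\top(e-e')\dd t\Bigr|\le C\bigl(\norm{e-e'}_1+\norm{(e-e')(t_k+T)}\bigr).\label{eq:E}
\end{gather}
\end{lemma}

\begin{proof}
The past and predicted outputs are bounded by $\norm\yr_\infty+\norm\psi_\infty$. By the BIBS property, $(y,z)$ stays in a fixed ball, on which $F$ and $G$ are Lipschitz. Gronwall's inequality shows that the $z$-trajectories of $e$ and $e'$ differ by at most $C\norm{e-e'}_1$. Hence
\[
D_0[e](t):=\int_{t_k}^tK^\top\ex^{L(t-s)}Ky(s)\dd s+F(y(t),z(t))
\]
is bounded by $C$ and satisfies the second estimate in~\eqref{eq:D}. Since $D[e]=\Gamma^{-1}\dot y_{\mathrm{ref}}+v+D_0[e]$, this proves~\eqref{eq:D}. As $\Gamma$ is symmetric,
\[
E[e]=\tfrac12\bigl[y^\top\Gamma^{-1}y\bigr]_{t_k}^{t_k+T}+\int_{t_k}^{t_k+T}\bigl(v+D_0[e]\bigr)^\top y\dd t,
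\]
and~\eqref{eq:E} follows.
\end{proof}

Existence of minimisers follows the arguments of~\cite{BDIW} and~\cite[Sec.~V]{KKB}. We include the proof because of the load.

\begin{lemma}\label{lem:exist}
There is $C_0\ge1$ such that~\eqref{eq:ocp} has a solution whenever $\Theta\ge C_0N$. For any $\Theta$, the error of an admissible solution with finite cost satisfies $\norm e<\psi$ on $[t_k,t_k+T]$.
\end{lemma}

\begin{proof}
Suppose that $e\in\mathcal E$ has $\norm{e(s)}=\psi(s)$ for some $s$. Since $\norm e/\psi$ is Lipschitz on the horizon, $\gamma(t,e(t))$ is bounded below by a positive multiple of $1/|t-s|$ near $s$. The cost is then infinite, which proves the second claim.

The error $t\mapsto\psi(t)e(t_k)/\psi(t_k)$ has finite cost, and by~\eqref{eq:D} its input is bounded by $C_0N$ for a suitable $C_0$. The cost is bounded below by~\eqref{eq:E}. A minimising sequence $(e_j)$ is uniformly Lipschitz by~\eqref{eq:D}. Along a subsequence, $e_j\to e^*\in\mathcal E$ uniformly and $\dot e_j\to\dot e^*$ weakly-$*$ in $L^\infty$. By Lemma~\ref{lem:est}, $E[e_j]\to E[e^*]$ and $u[e_j]\to u[e^*]$ weakly-$*$, so $\norm{u[e^*]}_\infty\le\Theta$. Fatou's lemma, applied to the barrier term, shows that $e^*$ is optimal.
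\end{proof}

From now on $e^*$ is the error of an arbitrary minimiser, and
\[
\ell(t,e):=\gamma(t,e)+\lambda v(t)^\top e.
\]
We want to compare $e^*$ with local modifications. Such a modification changes the internal state, and may therefore violate the input constraint later in the horizon. We repair this by shrinking the remaining error slightly.

\begin{lemma}\label{lem:compare}
After enlarging $C_0$, there is $C_1>0$ with the following property. Let $S>0$, $\Theta\ge C_0(N+S)$ and $t_k\le s_1\le s_0\le s_2\le t_k+T$. Suppose that $e\in\mathcal E$ equals $e^*$ outside $(s_1,s_2)$, that $e(s_0)=0$, and that $\norm e<\psi$ and $\norm{\dot e}\le S$ on $(s_1,s_2)$. Then
\[
\int_{s_1}^{s_2}\bigl(\ell(t,e^*)-\ell(t,e)\bigr)\dd t\le C_1\norm{e-e^*}_1.
\]
\end{lemma}

\begin{proof}
Put $\Delta=\norm{e-e^*}_1\le2T\norm\psi_\infty$. For $\sigma\in[0,1]$ let $e_\sigma=e$ before $s_0$ and $e_\sigma=(1-\sigma)e$ after $s_0$. Then $e_\sigma\in\mathcal E$, because $e(s_0)=0$.

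Before $s_1$ we have $u[e_\sigma]=u[e^*]$. On $(s_1,s_2)$ we have $\norm{u[e_\sigma]}\le\norm{\Gamma^{-1}}S+CN\le\Theta$ if $C_0$ is large. After $s_2$,
\[
u[e_\sigma]=(1-\sigma)u[e^*]+\sigma D[e^*]+\bigl(D[e_\sigma]-D[e^*]\bigr),
\]
so~\eqref{eq:D} gives $\norm{u[e_\sigma]}\le(1-\sigma)\Theta+C'(\sigma N+\Delta)$ there. Take $C_0\ge\max\{2C',4C'T\norm\psi_\infty\}$ and $\sigma=2C'\Delta/\Theta$. Then $\sigma\le1$, and the last bound is at most $\Theta$. Thus $e_\sigma$ is admissible.

We have $\gamma(t,e_\sigma)\le\gamma(t,e)$. By~\eqref{eq:E} and $N\le\Theta$,
\[
E[e_\sigma]-E[e]\le CN\sigma\le C\Delta,\qquad E[e]-E[e^*]\le\int_{s_1}^{s_2}v^\top(e-e^*)\dd t+C\Delta.
\]
The claim follows, since the cost of $e^*$ does not exceed that of $e_\sigma$.
\end{proof}

Put $\Lambda=\lambda\norm v_\infty+C_1$, so that $\Lambda\le CN$. In the next two lemmas we assume
\begin{equation}\label{eq:param}
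0<\varepsilon\le\varepsilon_0:=\min\Bigl\{1,\frac{\delta}{4\norm\psi_\infty}\Bigr\},\qquad S\ge\norm{\dot\psi}_\infty+\frac4\varepsilon,\qquad\Theta\ge C_0(N+S),
\end{equation}
and we write $\tau=\varepsilon h_k\le\delta/4$. The current error may lie arbitrarily close to the funnel boundary. Nevertheless, a minimiser cannot pay a large barrier cost throughout an interval of length $\tau$.

\begin{lemma}\label{lem:times}
Assume~\eqref{eq:param}. Every closed subinterval of $I_k$ of length $\tau$ contains a time $s$ with $\gamma(s,e^*(s))\le4\Lambda\norm{e^*(s)}$.
\end{lemma}

\begin{proof}
Suppose that $\gamma(t,e^*)>4\Lambda\norm{e^*}$ throughout such an interval, and let $s_0$ be its midpoint. Put $w=e^*/\psi$ and $\varphi(t)=2|t-s_0|/\tau$. On this interval $0<\norm w<1$, while $\varphi$ equals $0$ at the midpoint and $1$ at the ends. Let $s_1<s_0<s_2$ be the times nearest to $s_0$ at which $\varphi=\norm w$. Then $\varphi\le\norm w$ on $[s_1,s_2]$. For $i=1,2$ and $t$ between $s_i$ and $s_0$, define
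\[
e(t)=\psi(t)\,w(s_i)\Bigl(1-\frac{2|t-s_i|}{|s_0-s_i|}\Bigr)_+,
\]
and let $e=e^*$ elsewhere. On each side of $s_0$, the function $\norm e/\psi$ runs through the values of $\varphi$ at double speed and is zero for the remaining time. Therefore, on $[s_1,s_2]$,
\[
\norm e\le\norm{e^*},\qquad\norm{\dot e}\le\norm{\dot\psi}_\infty+\frac{4h_k}\tau\le S,\qquad\int\gamma(t,e)\dd t=\frac12\int\beta(\varphi)\dd t\le\frac12\int\gamma(t,e^*)\dd t.
\]
Lemma~\ref{lem:compare} now gives
\[
\frac12\int_{s_1}^{s_2}\gamma(t,e^*)\dd t\le\Lambda\norm{e-e^*}_1\le2\Lambda\int_{s_1}^{s_2}\norm{e^*}\dd t,
\]
a contradiction.
\end{proof}

We can now test the minimiser on the applied step $I_k$ alone, with no boundary conditions on the test function.

\begin{lemma}\label{lem:step}
Assume~\eqref{eq:param}. There is an interval $I\subseteq I_k$, with $I_k\setminus I$ of measure at most $2\varepsilon h_k$, such that
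\begin{equation}\label{eq:step}
\int_I\bigl(\ell(t,e^*)-\ell(t,\tilde e)\bigr)\dd t\le C_1\int_I\norm{e^*-\tilde e}\dd t+16\Lambda\varepsilon h_k^2
\end{equation}
for every Lipschitz function $\tilde e$ on $I_k$ with $\norm{\tilde e}<\psi$ and $\norm{\dot{\tilde e}}\le S-1/\varepsilon$.
\end{lemma}

\begin{proof}
Choose $s_1\in[t_k,t_k+\tau]$ and $s_2\in[t_{k+1}-\tau,t_{k+1}]$ by Lemma~\ref{lem:times}, and put $I=[s_1,s_2]$. Note that $s_1+\tau\le s_2-\tau$. Let $e=e^*$ outside $I$, and on $I$ define
\[
e(t)=\begin{cases}
\bigl(1-\frac{|t-s_i|}\tau\bigr)\frac{\psi(t)}{\psi(s_i)}\,e^*(s_i),&|t-s_i|\le\tau,\ i=1,2,\\[1mm]
\min\bigl\{1,\frac{t-s_1-\tau}\tau,\frac{s_2-\tau-t}\tau\bigr\}\,\tilde e(t),&s_1+\tau\le t\le s_2-\tau.
\end{cases}
\]
This function satisfies the hypotheses of Lemma~\ref{lem:compare} with $s_0=s_1+\tau$. On the outer pieces $\gamma(t,e)\le\gamma(s_i,e^*(s_i))\le4\Lambda h_k$, and on the inner piece $\gamma(t,e)\le\gamma(t,\tilde e)$. Moreover, $e=\tilde e$ on $I$ outside a set of measure at most $4\tau$. Hence
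\[
\int_I\gamma(t,e)\dd t\le\int_I\gamma(t,\tilde e)\dd t+8\Lambda\tau h_k,\qquad\int_I\norm{e-\tilde e}\dd t\le8\tau h_k.
\]
Inserting these bounds into Lemma~\ref{lem:compare} gives~\eqref{eq:step}.
\end{proof}

Testing with a damping feedback shows that a large internal state cannot grow. Fix $\kappa\ge1$. Call the step $k$ \emph{good} if $h_k\le\kappa\min_{I_k}\psi$. If $a>0$ and $\rk K=d$, call every step good.

\begin{lemma}\label{lem:drift}
Let $\yr$ be $b$-trackable, where $b=0$ or $b<a$. With $\bar e$ as in Definition~\ref{def:track}, let $\bar\eta$ be the bounded solution of $\dot{\bar\eta}=L\bar\eta+K(\yr+\bar e)$, $\bar\eta(0)=0$, and put $\xi=\eta-\bar\eta$. There are $P,S>0$, independent of $k$, $\Theta$ and the past inputs, such that
\[
k\text{ good},\quad\Theta\ge C_0(N+S),\quad\norm{\xi(t_k)}\ge P\qquad\Longrightarrow\qquad\norm{\xi(t_{k+1})}\le\norm{\xi(t_k)}.
\]
\end{lemma}

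\begin{proof}
\emph{Step 1: the usable radius.} Choose $\rho\le\rho_0<\rho_1<1$ with $\rho_0a\ge b$, and put
\[
r=\psi\min\{1,\ a+c'\psi\},\qquad c'=c/\rho_0.
\]
Then $r$ is Lipschitz, $\norm{\bar e}\le\rho_0r$, $a\psi\le r\le\psi$ and $\psi^2\le Cr$. Let $M=C_1+\lambda\norm K\norm{\bar\eta}_\infty$. We claim that, for $e\in\R^m$,
\begin{equation}\label{eq:radius}
\gamma(t,e)\le Cr(t)\ \text{ if }\norm e\le\rho_1r(t),\qquad\qquad M\norm e-\gamma(t,e)\le Cr(t)\ \text{ always}.
\end{equation}
Write $s=\norm e/\psi$. Both claims are clear for $s\le a$, so let $s>a$. In the first claim $s\le\rho_1$ and $s\le\rho_1s+c'\psi$. Hence $s\le C\psi$, and $\gamma\le s^2/(1-\rho_1^2)\le C\psi s\le Cr$. The second claim follows from $M\psi s-s^2\le M^2\psi^2/4$.

\emph{Step 2: good steps.} Put $p=\xi(t_k)$, $\tilde v(t)=K^\top\ex^{L(t-t_k)}p$ and $r_k=\int_{I_k}r\dd t$. There is a constant $\mu>0$ such that, on every good step,
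\begin{equation}\label{eq:good}
h_k^2\le Cr_k,\qquad\int_{I_k}r\norm{\tilde v}\dd t\ge\mu\norm p\,r_k.
\end{equation}
Indeed, suppose that $h_k\le\kappa\min_{I_k}\psi$. The first inequality follows from $\psi^2\le Cr$. The second follows from $\max_{I_k}r\le\kappa^2\min_{I_k}r$, because $p\mapsto\int_0^\delta\norm{K^\top\ex^{Lt}p}\dd t$ is a norm by observability. Suppose instead that $a>0$ and $\rk K=d$. Then $K^\top$ is injective, so $\norm{\tilde v}\ge\mu\norm p$ pointwise, and
\[
h_k^2\le\int_{I_k}\bigl(\psi^2/\delta+2\psi|\dot\psi|\bigr)\dd t\le C\int_{I_k}\psi\dd t\le Cr_k/a.
\]

\emph{Step 3: the test function.} Let $\norm p\ge1$, so that $\Lambda\le CN\le C\norm p$. For $0<\varepsilon\le\varepsilon_0$ define
\[
\tilde e=-\rho_1r\,\frac{\tilde v}{\max\{\norm{\tilde v},\varepsilon\norm p\}}.
\]
The fraction is the projection of $\tilde v/(\varepsilon\norm p)$ onto the unit ball, so $\norm{\dot{\tilde e}}\le C/\varepsilon$. Take $S=C'/\varepsilon$, with $C'$ so large that Lemma~\ref{lem:step} applies to $\tilde e$ whenever $\Theta\ge C_0(N+S)$. Since $\norm{v-\tilde v}\le\norm K\norm{\bar\eta}_\infty$, inequality~\eqref{eq:step} yields
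\[
\lambda\int_I\tilde v^\top(e^*-\tilde e)\dd t\le\int_I\bigl(\gamma(t,\tilde e)+M\norm{\tilde e}+M\norm{e^*}-\gamma(t,e^*)\bigr)\dd t+C\varepsilon\norm ph_k^2.
\]
By~\eqref{eq:radius}, the integral on the right is at most $Cr_k$. Extending the integral on the left to $I_k$ changes it by at most $C\varepsilon\norm ph_k^2$. With~\eqref{eq:good} and $\lambda>0$ we obtain
\begin{equation}\label{eq:one}
\int_{I_k}\tilde v^\top(e^*-\tilde e)\dd t\le C(1+\varepsilon\norm p)\,r_k.
\end{equation}
Furthermore, $\tilde v^\top\tilde e\le-\rho_1r(\norm{\tilde v}-\varepsilon\norm p)$ and $-\tilde v^\top\bar e\le\rho_0r\norm{\tilde v}$. With $\mu'=(\rho_1-\rho_0)\mu$, this and~\eqref{eq:good} give
\begin{equation}\label{eq:two}
\int_{I_k}\tilde v^\top(\tilde e-\bar e)\dd t\le(\varepsilon-\mu')\norm p\,r_k.
\end{equation}

\emph{Step 4: conclusion.} By variation of constants,
\[
\ex^{-L\delta}\xi(t_{k+1})=p+\int_{I_k}\ex^{-L(t-t_k)}K(e^*-\bar e)\dd t.
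\]
Taking squared norms and using~\eqref{eq:good}--\eqref{eq:two}, we find
\[
\norm{\xi(t_{k+1})}^2-\norm p^2\le2\int_{I_k}\tilde v^\top(e^*-\bar e)\dd t+Ch_k^2\le\bigl(C_2+C_2\varepsilon\norm p-2\mu'\norm p\bigr)r_k,
\]
where $C_2$ does not depend on $\varepsilon$. Choose $\varepsilon=\min\{\varepsilon_0,\mu'/C_2\}$, which fixes $S$, and $P=\max\{1,C_2/\mu'\}$.
\end{proof}

We now state the main result.

\begin{theorem}\label{thm:main}
Let system~\eqref{eq:sys} have relative degree one and a BIBS load, and let $K$ and $d$ be as in Lemma~\ref{lem:form}. Let $\yr,\psi\in W^{1,\infty}$ with $\psi>0$ and $\norm{e(0)}<\psi(0)$. Let $\lambda>0$, $a\in[0,1)$ and $T\ge\delta>0$ be arbitrary.
\begin{enumerate}
\item[(i)] Suppose that the funnel is regular, or that $a>0$ and $\rk K=d$. If $\yr$ is $b$-trackable with $b=0$ or $b<a$, then Algorithm~\ref{alg} succeeds. In particular, it succeeds for every non-resonant reference.
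\item[(ii)] Suppose that the funnel is regular. If Algorithm~\ref{alg} succeeds, then $\yr$ is $a$-trackable.
\end{enumerate}
Hence, for a regular funnel with $a=0$ or $\inf\psi>0$, the algorithm succeeds if and only if $\yr$ is $a$-trackable.
\end{theorem}

\begin{proof}
(i) If the funnel is regular, take $\kappa$ from Definition~\ref{def:regular}. Under either hypothesis, the sums
\[
\Sigma_k:=2\norm K\sum_{j<k,\ j\text{ not good}}\ \int_{I_j}\psi\dd t
\]
have a finite limit $\Sigma_\infty$. With $\xi,\bar\eta,P,S$ from Lemma~\ref{lem:drift}, put
\[
\Xi=\max\bigl\{\norm{\xi(0)},\ P+2\delta\norm K\norm\psi_\infty\bigr\},\qquad\Theta_0=C_0\bigl(1+\norm{\bar\eta}_\infty+\Xi+\Sigma_\infty+S\bigr).
\]
Let $\Theta\ge\Theta_0$. We show by induction that the algorithm reaches $t_k$, with $\norm e<\psi$ on $[0,t_k]$ and $\norm{\xi(t_k)}\le\Xi+\Sigma_k$. This is clear for $k=0$.

Suppose it holds for $k$. Then $\Theta\ge C_0(N+S)$. By Lemma~\ref{lem:exist} a minimiser exists, and every minimiser stays in the funnel. Since $\dot\xi=L\xi+K(e-\bar e)$, the norm of $\xi$ grows by at most $2\norm K\int_{I_k}\psi\dd t$ on $I_k$. This gives the bound at $t_{k+1}$ if $k$ is not good or if $\norm{\xi(t_k)}<P$. In the remaining case Lemma~\ref{lem:drift} gives it.

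Thus $\eta$ is bounded on $[0,\infty)$, independently of $\Theta$ and of the minimisers. The same is true of $y$ and $z$, and hence of $H(x)$ and $\zeta$.

\smallskip
(ii) Let $\theta$ be as in Definition~\ref{def:success}. Constants may now depend on $\theta$. Then $N\le1+\sqrt{2\theta}$ and $\Lambda\le C$ at every step. Let $0<\varepsilon\le\min\{\varepsilon_0,(1-a)/4\}$, to be fixed below. Choose $S$ and $\Theta\ge\Theta_0$ such that~\eqref{eq:param} holds at every step, and let $e$ be a resulting closed-loop error. The signal $\yr+e$ is non-resonant, since $\eta$ is bounded. We modify $e$ so that it satisfies~\eqref{eq:track}.

Lemma~\ref{lem:step} with $\tilde e=0$ gives, on every step,
\begin{equation}\label{eq:barrier}
\int_I\gamma(t,e)\dd t\le\Lambda\int_I\norm e\dd t+Ch_k^2\le Ch_k.
\end{equation}
Put $X_k(\nu)=\int_{I_k}(\norm e-\nu\psi)_+\dd t$. We claim that
\begin{equation}\label{eq:excess}
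X_k(a)\le Ch_k^2,\qquad X_k(1-2\varepsilon)\le C\varepsilon^2h_k^2.
\end{equation}
For $\nu\in[a,1)$ with $\nu>0$, we have $\gamma\ge\nu^2/(1-\nu^2)$ wherever $\norm e>\nu\psi$. By~\eqref{eq:barrier}, this part of $I_k$ has measure at most $Ch_k(1-\nu^2)/\nu^2+2\varepsilon h_k$. The integrand of $X_k(\nu)$ is at most $(1-\nu)h_k$. This proves~\eqref{eq:excess}, except for the first bound when $a=0$. In that case $(\Lambda+1)\norm e\le\gamma(t,e)+(\Lambda+1)^2\psi^2/4$. The first inequality in~\eqref{eq:barrier} then gives $\int_I\norm e\dd t\le Ch_k^2$, and $I_k\setminus I$ contributes at most $2h_k^2$.

Let $k\notin\mathcal B$ and $\nu\in\{a,1-2\varepsilon\}$, and let $e_\nu(t)$ be the projection of $e(t)$ onto the ball of radius $\nu\psi(t)$. The Gramian $\mathcal G=\int_0^\delta\ex^{-Lt}KK^\top\ex^{Lt}\dd t$ is invertible by controllability. On $I_k$ define
\[
\bar e_\nu(t)=e_\nu(t)+K^\top\ex^{L(t-t_k)}\mathcal G^{-1}\int_{I_k}\ex^{-L(s-t_k)}K(e-e_\nu)(s)\dd s.
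\]
Then $\int_{I_k}\ex^{-Lt}K(\bar e_\nu-e)\dd t=0$ and $\norm{\bar e_\nu}\le\nu\psi+CX_k(\nu)$. Since $h_k\le\kappa\psi$ on $I_k$, the bounds~\eqref{eq:excess} give
\[
\norm{\bar e_a}\le a\psi+C_3\psi^2,\qquad\norm{\bar e_{1-2\varepsilon}}\le(1-2\varepsilon+C_3\varepsilon^2)\psi,
\]
with $C_3>0$ independent of $\varepsilon$ and $\Theta$. We may therefore require $\varepsilon\le1/C_3$ as well. Define $\bar e$ on $[t_k,t_{k+1})$ as follows.
\begin{itemize}
\item If $k\in\mathcal B$, put $\bar e=0$.
\item If $k\notin\mathcal B$ and $C_3h_k\le(1-a)/2$, put $\bar e=\bar e_a$. Then $\norm{\bar e}\le a\psi+C_3\psi^2\le(1-\varepsilon)\psi$.
\item Otherwise put $\bar e=\bar e_{1-2\varepsilon}$. Then $\norm{\bar e}\le(1-\varepsilon)\psi$, and $\psi\ge(1-a)/(2\kappa C_3)$ on $I_k$.
\end{itemize}
Thus~\eqref{eq:track} holds with $b=a$, $\rho=1-\varepsilon$ and $c=2\kappa C_3/(1-a)$. Finally, for every $k$,
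\[
\Bigl\lVert\int_0^{t_k}\ex^{-Lt}K(\bar e-e)\dd t\Bigr\rVert\le\norm K\sum_{j\in\mathcal B}\int_{I_j}\psi\dd t<\infty.
\]
The integrand is bounded, so $\yr+\bar e$ is non-resonant.
\end{proof}

The theorem lets us compare funnel MPC with arbitrary inputs, including those that use the entire future of the reference.

\begin{corollary}\label{cor:iff}
Let the system, $\yr$ and $\psi$ be as in Theorem~\ref{thm:main}, and let the funnel be regular. The following are equivalent.
\begin{enumerate}
\item[(a)] Some solution of~\eqref{eq:sys} on $[0,\infty)$ has a bounded input and satisfies $\sup_t\norm{e(t)}/\psi(t)<1$.
\item[(b)] The reference is $1$-trackable.
\item[(c)] There is $a_0\in[0,1)$ such that Algorithm~\ref{alg} succeeds for all $a\in[a_0,1)$, $\lambda>0$, $T\ge\delta$ and all initial states with $\norm{e(0)}<\psi(0)$.
\item[(d)] Algorithm~\ref{alg} succeeds for some $a\in[0,1)$, $\lambda>0$, $T\ge\delta$ and some initial state.
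\end{enumerate}
If $\inf\psi>0$, one may take $a_0=0$ in (c).
\end{corollary}

\begin{proof}
(a)$\Rightarrow$(b). The signals $u,y,z$ are bounded. Integrating the first equation of~\eqref{eq:form} over $[t,t+s]$ shows that
\[
\max_{0\le s\le1}\Bigl\lVert\int_0^sK^\top\ex^{L\sigma}\eta(t)\dd\sigma\Bigr\rVert
\]
is bounded in $t$. By observability this expression is a norm of $\eta(t)$. So $y$ is non-resonant, and we take $\bar e=e$.

(b)$\Rightarrow$(c). If $\norm{\bar e}\le\rho\psi$, the reference is $\rho$-trackable, and Theorem~\ref{thm:main}(i) applies with any $a_0\in(\rho,1)$. If $\inf\psi>0$, the reference is $0$-trackable.

(c)$\Rightarrow$(d) holds because $B^\top Q$ is surjective, so that initial states with $e(0)=0$ exist. (d)$\Rightarrow$(b) follows from Theorem~\ref{thm:main}(ii). For (b)$\Rightarrow$(a), apply (b)$\Rightarrow$(c) to the regular funnel $\rho'\psi$, where $\rho<\rho'<1$.
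\end{proof}

\begin{remark}
For $\lambda>0$, the feasibility assertion of~\cite[Thm.~5.4]{KKB} is the case of Theorem~\ref{thm:main}(i) with no load, $\psi\in L^1$ and $\bar e=0$. In that case~\cite{KKB} gives an input bound that does not depend on $a,\lambda,\delta,T$. Our bound $\Theta_0$ may depend on these parameters.
\end{remark}

\section{Example: the mass-spring system}

For~\eqref{eq:spring} we have $\eta=q$, $d=1$, $L=0$ and $K=1$. A bounded signal is non-resonant exactly when its primitive is bounded. The experiment in~\cite{KKB} uses this system with $\yr=\sin t$, $a=0.5$, $\lambda=0.1$ and zero initial state. Since $\rk K=d$, the algorithm succeeds in this setting for \emph{every} positive $\psi\in W^{1,\infty}$.

Now let $\yr(t)=\sin t+s\psi(t)$ with $s\ge0$, let $\lambda>0$, and start inside the funnel. For $\psi\equiv1$, the algorithm succeeds if and only if $s<1$. For $\psi(t)=1/(1+t)$, it succeeds if $s<a$, as the choice $\bar e=-s\psi$ shows. It does not succeed if $s>a$, because $|\bar e|\le a\psi+c\psi^2$ implies $\int_0^t(s\psi+\bar e)\ge(s-a)\log(1+t)-c$. The threshold $a$ in Theorem~\ref{thm:main} is therefore sharp.

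Finally, we show that feasibility itself can be lost without the energy term.

\begin{proposition}\label{prop:zero}
Consider~\eqref{eq:spring} with $\psi\equiv1$, $a=0$ and $q(0)=e(0)=0$. For all $T\ge\delta>0$ there is a periodic $\yr\in W^{1,\infty}$ with the following properties. For every $\lambda>0$, Algorithm~\ref{alg} succeeds. For $\lambda=0$ and every $\Theta>0$, it becomes infeasible after finitely many steps.
\end{proposition}

\begin{proof}
Put $\tau=\min\{1,\delta/4\}$ and $M=3T+1+1/\tau$. Choose a periodic $\yr$ with $\frac12\le\yr\le2$, $|\dot y_{\mathrm{ref}}|\le1$ and mean value less than $1$, which equals $2$ on an interval of length $2(M+\delta+5)$. Subtracting the mean gives a non-resonant signal, so the first claim follows from Corollary~\ref{cor:iff}.

Let $\lambda=0$, and suppose that the algorithm runs forever for some $\Theta$. Outputs in the funnel satisfy $-\frac12<y<3$. Integrating $\dot y=u-q$ over intervals of length one gives $|q|\le\Theta+5$.

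Consider a step with $|q(t_k)|\le\Theta-M$. Along every prediction in the funnel, $|q+\dot y_{\mathrm{ref}}|\le\Theta-1/\tau$. Let $e(t_k)\ge0$; the other sign is symmetric. Since $\dot e=u-q-\dot y_{\mathrm{ref}}$, the input $-\Theta$ brings the error to zero within time $\tau$, and the admissible input $q+\dot y_{\mathrm{ref}}$ keeps it there. Call this error $e^\circ$. Until $e^\circ$ reaches zero, every admissible input satisfies
\[
e(t)-e^\circ(t)=\int_{t_k}^t\cos(t-s)\bigl(u(s)+\Theta\bigr)\dd s\ge0,
\]
because $\tau\le1$. As $\beta$ is strictly increasing on $[0,1)$, $e^\circ$ is the unique minimiser. Hence $q(t_{k+1})-q(t_k)\ge\delta/2-\tau\ge\delta/4$.

During any step, $q$ decreases by at most $\delta/2$. If $\Theta\ge M+\delta$, induction gives $q(t_k)\ge\min\{k\delta/4,\ \Theta-M-\delta/2\}$, so eventually $\Theta-M-\delta\le q\le\Theta+5$. If $\Theta<M+\delta$, then $|q|\le M+\delta+5$. In both cases $q$ eventually stays in an interval of length at most $2(M+\delta+5)$. But $\dot q>1$ wherever $\yr=2$, so in every period $q$ varies by more than this length. This is a contradiction.
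\end{proof}

\section{Conclusion}

For port-Hamiltonian systems of relative degree one, the supplied energy in the funnel MPC stage cost damps the lossless internal dynamics at every prediction horizon. This allows integrability of the funnel to be replaced by regularity, and non-resonance of the reference by trackability. For regular funnels, the resulting criterion for success is exact if $a=0$ or $\inf\psi>0$. Otherwise it leaves undecided only the references that are $a$-trackable but not $b$-trackable for any $b<a$. We also leave open whether regularity can be dropped from Theorem~\ref{thm:main}(i) when $a=0$ or $\rk K<d$.

\end{document}
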